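# Total variation minimization and binary MRF models: a local and stable correspondence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level sets of the Rudin–Osher–Fatemi (ROF) minimizer solve a family of binary MRF problems. We show that this correspondence survives, up to an explicit margin, when both problems are solved only in a window, with unrelated boundary values, and the ROF problem is solved only approximately. This holds for every finite-valued convex regularizer with a co-area formula. For the anisotropic total variation on a two-dimensional grid, the margin depends neither on the image nor on its size. There we determine its asymptotically optimal value, constant included, both for large windows and for small residuals. A consequence is a worst-case sharp a posteriori $L^\infty$ estimate for the dual projected gradient scheme, which Chambolle asked for in 2005.

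## 1 Introduction

Our subject is the link between the binary problems

$$\min_{\theta\in\{0,1\}^V}\ \lambda\sum_{i\sim j}|\theta_i-\theta_j|+\sum_i(s-G_i)\theta_i,\qquad s\in\mathbb R, \tag{1}$$

and the denoising problem of Rudin, Osher and Fatemi [16],

$$\min_{w\in\mathbb R^V}\ \lambda\sum_{i\sim j}|w_i-w_j|+\frac12\sum_i(w_i-G_i)^2 . \tag{2}$$

Here $V$ is a rectangle of pixels, $G$ is an image, $\lambda>0$, and the first sums run over pairs of nearest neighbours. Chambolle [5, Prop. 2.7] proved that, if $w$ solves (2), every solution $\theta$ of (1) satisfies

$$\chi_{\{w>s\}}\le\theta\le\chi_{\{w\ge s\}},$$

and that both bounds solve (1). His result covers every lower semicontinuous convex regularizer with a co-area formula. Other forms and extensions are found in [11, 13, 9, 6, 1].

This statement concerns exact solutions on the whole domain. In practice one has an iterate, often computed on a part of the image. The energy of the best level set of an approximate solution can be bounded through the duality gap, with a factor depending on the number $N$ of sites [1]. The usual a posteriori estimates also use the total gap, and are in $L^2$ [5, 2]. The conclusion of [5] asks for a sharp estimate for the projected gradient scheme, preferably in $L^\infty$.

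We prove a pointwise version of the correspondence, for all finite-valued regularizers of the class considered in [5] (Theorem 2.4). Suppose that $\theta$ is optimal only in the ball of radius $r$ around a site $x$, and that $w$ satisfies the optimality conditions only in this ball, up to a tolerance $\rho$. Then

$$\chi_{\{w>s+\varepsilon\}}\le\theta\le\chi_{\{w\ge s-\varepsilon\}}\quad\text{at }x,\qquad \varepsilon=\frac{\rho(r+1)}2+\frac{\Lambda\ell}{r}.$$

Here $\Lambda$ measures the strength of the interactions, and $\ell$ is at most the logarithm of the volume of the ball. For $\rho=0$ and large $r$, we get $\varepsilon=0$, which is the theorem of [5]. For exact solutions, we also identify the smallest possible margin for each regularizer and each window (Proposition 2.8).

For problems (1) and (2) this has the following consequences, uniformly in the image and in its size.

* The largest influence on a pixel of the data at distance more than $R$ is $(4+o(1))\lambda\log R/R$. The largest error caused by a tolerance $\rho$ is $(2+o(1))\sqrt{\lambda\rho\log(\lambda/\rho)}$ (Theorem 3.1).
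* If one step of the projected gradient scheme, of length $\tau$, changes the dual variable by at most $\delta$, the $L^\infty$ error is at most $(2+o(1))\lambda\sqrt{\delta\log(1/\delta)/\tau}$ as $\delta\to0$. The constant 2 cannot be lowered (Proposition 4.1).
* For $\tau<1/4$, the $L^\infty$ error of that scheme after $n$ steps is $O(\lambda(\log n/n)^{1/3})$. An accelerated scheme reaches $O(\lambda(\log n)^{3/2}/n)$, within a factor $O(\sqrt{\log n})$ of a lower bound for all nearest-neighbour schemes (Propositions 4.2 and 4.3).

Louchet and Moisan [14] observed that the ROF model behaves in practice almost as a local filter. Zhang [19] obtained pointwise bounds, uniform in the boundary values, for data that are locally a constant plus a small fluctuation. Chatterjee and Ghoshal [7] gave min–max formulas for the exact solution on a graph.

The closest work we know concerns the local density of a graph, which solves an instance of the ROF problem. Christiansen, van der Hoog and Rotenberg [8] showed that a relative tolerance $\epsilon^2/(128\log N)$ gives a $(1+\epsilon)$-approximation at every vertex. Thus a square-root law with a factor $\log N$ is known in that setting. They also showed, for unit weights, that a neighbourhood of radius $O(\epsilon^{-2}\log^2N)$ suffices, and asked whether this is optimal. Our argument gives $O(\epsilon^{-1}\log N)$ (Proposition 2.9). Growing layers along a flow, as we do, is a standard device for graph orientations [12, 17]. Coordinatewise bounds for an iterative method also appear in Thorup's tree packings [18].

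Section 2 contains the abstract results. Section 3 treats the pixel grid and constructs the extremal images. Section 4 is devoted to iterative schemes.

## 2 The abstract framework

### 2.1 Sums of regularizing energies

Let $V$ be a set of $N$ sites and $X=\mathbb R^V$. We consider a finite sum $J=\sum_aJ_a$. Each $J_a:X\to[0,+\infty)$ is convex, depends only on the coordinates in a set $S_a\subseteq V$, and satisfies the co-area formula

$$J_a(u)=\int_{-\infty}^{+\infty}J_a(\chi_{\{u>t\}})\,dt. \tag{3}$$

A single term with $S_a=V$ is allowed, so every finite-valued energy of [5] is of this form.

Two sites are neighbours if some $S_a$ contains both, and $B(x,r)$ is the closed ball for the resulting graph distance. We fix $\Lambda>0$ such that

$$\lambda\big(J(\chi_{\{i\}})+J(-\chi_{\{i\}})\big)\le2\Lambda\qquad\text{for all }i .$$

We write $F_a(E)=J_a(\chi_E)$, $F=\sum_aF_a$, and $p(E)=\sum_{i\in E}p_i$ for $p\in X$.

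By (3), $J_a$ is positively one-homogeneous and invariant under the addition of constants. The function $F_a$ is submodular [5, Lemma 2.3], since

$$F_a(E\cup E')+F_a(E\cap E')=J_a(\chi_E+\chi_{E'})\le F_a(E)+F_a(E').$$

Every $p\in\partial J_a(0)$ vanishes outside $S_a$ and has zero sum. It satisfies $p(E)\le F_a(E)$ for all $E$, and

$$-J_a(-\chi_{\{i\}})\le p_i\le J_a(\chi_{\{i\}}). \tag{4}$$

Moreover, $p\in\partial J_a(u)$ if and only if $p\in\partial J_a(0)$ and $(p,u)=J_a(u)$. Since $(p,u)=\int p(\{u>t\})\,dt$, this equality means that $p(E)=F_a(E)$ for every superlevel set $E$ of $u$. In particular,

$$\partial J_a(u)\subseteq\partial J_a(\chi_E)\quad\text{for }E=\{u>t\}\text{ and }E=\{u\ge t\}. \tag{5}$$

### 2.2 Binary MRFs in a window

Given $G\in X$, the abstract forms of (1) and (2) are

$$\min_{\theta\in\{0,1\}^V}\ \lambda J(\theta)+\sum_i(s-G_i)\theta_i, \tag{$P_s$}$$

$$\min_{w\in X}\ \lambda J(w)+\tfrac12\|w-G\|^2 . \tag{6}$$

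Let $\Omega\subseteq V$. A vector solves one of these problems *in $\Omega$* if it is optimal among the admissible vectors that coincide with it outside $\Omega$.

**Lemma 2.1.** *A binary $\theta$ solves $(P_s)$ in $\Omega$ if and only if there are $q_a\in\partial J_a(\theta)$ such that $z=G-\lambda\sum_aq_a$ satisfies, for $i\in\Omega$,*

$$z_i\le s\ \text{ if }\theta_i=0,\qquad z_i\ge s\ \text{ if }\theta_i=1 .$$

*If $w$ solves (6) in $\Omega$, then $\chi_{\{w>s\}}$ and $\chi_{\{w\ge s\}}$ solve $(P_s)$ in $\Omega$.*

*Proof.* By (3), the energy of $v\in[0,1]^V$ is the average of the energies of $\chi_{\{v>t\}}$, $0<t<1$. Hence $\theta$ solves $(P_s)$ in $\Omega$ exactly when it is optimal among all $v\in[0,1]^V$ equal to $\theta$ outside $\Omega$. The stated conditions are the optimality conditions of this convex problem.

If $w$ solves (6) in $\Omega$, then $w=G-\lambda\sum_ap_a$ on $\Omega$ for some $p_a\in\partial J_a(w)$. By (5), we may take $q_a=p_a$. □

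### 2.3 Comparison through flows

The first lemma turns the difference of two subgradients into a flow.

**Lemma 2.2.** *Let $\theta$ be binary, $Z=\{\theta=0\}$, $p\in\partial J_a(u)$, $q\in\partial J_a(\theta)$ and $f=q-p$. There are numbers $t_{ji}\ge0$, for $i,j\in Z$, such that*

$$\sum_jt_{ji}=f_i^+,\qquad\sum_jt_{ij}\le f_i^-,$$

*and $t_{ji}>0$ only if $i,j\in S_a$ and $u_j\ge u_i$.*

*Proof.* Let $\Theta=\{\theta=1\}$ and $U=\{u\ge t\}$. By submodularity,

$$p(U\setminus\Theta)\ge F_a(U)-F_a(U\cap\Theta)\ge F_a(U\cup\Theta)-F_a(\Theta)\ge q(U\setminus\Theta).$$

So $f(Z\cap\{u\ge t\})\le0$ for all $t$. Regard $f^+$ as a demand and $f^-$ as a supply on $Z$, and serve the demands in decreasing order of $u$. When the turn of $i$ comes, this inequality at $t=u_i$ shows that enough supply is left in $Z\cap\{u\ge u_i\}$. Finally, $f$ vanishes outside $S_a$. □

For a flow $t_{ji}\ge0$ on a finite set, put $\mathrm{in}_i=\sum_jt_{ji}$ and $\mathrm{out}_i=\sum_jt_{ij}$. Given a site $x$, let $L_k$ be the set of sites whose shortest directed path to $x$, along arcs with positive flow, has $k$ arcs. Thus $L_0=\{x\}$.

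**Lemma 2.3.** *Assume that, for $0\le k\le r$ and $i\in L_k$,*

$$\mathrm{in}_i-\mathrm{out}_i\ge\beta_k,\qquad \mathrm{out}_i\le K_k,$$

*where all $\beta_k$ are positive. Let $m_k=\sum_{l\le k}|L_l|\beta_l$. Then, for $1\le k\le r$, we have $L_k\neq\emptyset$, $K_k>0$ and*

$$m_k\ge(1+\beta_k/K_k)\,m_{k-1}.$$

*Proof.* The flow entering $L_0\cup\dots\cup L_{k-1}$ is at least $m_{k-1}>0$, and all of it comes from $L_k$. Hence $0<m_{k-1}\le|L_k|K_k$. It remains to use $m_k=m_{k-1}+|L_k|\beta_k$. □

### 2.4 The approximate ROF model

Let $\rho,\gamma\ge0$. We call $w\in X$ a *$(\rho,\gamma)$-solution* of (6) in $\Omega$ if there are $u^a\in X$ and $p_a\in\partial J_a(u^a)$ such that

$$\rho_a:=\max_{S_a}(u^a-w)-\min_{S_a}(u^a-w)\le\rho\quad\text{for all }a,$$

$$\Big|w_i-G_i+\lambda\sum_ap_{a,i}\Big|\le\gamma\quad\text{for all }i\in\Omega .$$

Terms with $S_a\cap\Omega=\emptyset$ impose no condition, since we may take $u^a=w$ for them. The $(0,0)$-solutions are exactly the solutions in $\Omega$. We set

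$$\ell(r,\nu)=\min\Big\{\log\nu,\ \log^+\frac{30\,\nu\,(2+\log\nu)}r\Big\}.$$

We can now state the main theorem.

**Theorem 2.4.** *Let $r\ge1$ be an integer, $B(x,r)\subseteq\Omega$ and $\nu\ge|B(x,r)|$. Let $w$ be a $(\rho,\gamma)$-solution of (6) in $\Omega$, and put*

$$\varepsilon=\gamma+\frac{\rho(r+1)}2+\frac{\Lambda\,\ell(r,\nu)}r . \tag{7}$$

*Then, for every $s$ and every $\theta$ that solves $(P_s)$ in $\Omega$,*

$$\chi_{\{w>s+\varepsilon\}}(x)\le\theta_x\le\chi_{\{w\ge s-\varepsilon\}}(x). \tag{8}$$

*Moreover, $|w_x-w'_x|\le\varepsilon$ for every $w'$ that solves (6) in $\Omega$. Nothing is assumed about the values of $w$, $w'$ and $\theta$ outside $\Omega$.*

*Proof.* The last assertion follows from (8) and Lemma 2.1, with $\theta=\chi_{\{w'>s\}}$ and $\theta=\chi_{\{w'\ge s\}}$ at $s=w'_x$. Replacing $J_a(\cdot),w,G,s,\theta$ by $J_a(-\,\cdot),-w,-G,-s,1-\theta$ preserves the assumptions and exchanges the two inequalities in (8). So we assume $\theta_x=0$, put $\beta=w_x-s-\gamma$, and show that $\beta\le\varepsilon-\gamma$. We may assume $\beta>\rho(r+1)/2$.

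*Step 1: the flow.* Take $q_a$ from Lemma 2.1 and let $f_a=q_a-p_a$. Add up the flows that Lemma 2.2 gives on $Z=\{\theta=0\}$ for all $a$, and multiply by $\lambda$. Let $b_i=\lambda\sum_af_{a,i}$. By (4), $\lambda\sum_a|f_{a,i}|\le2\Lambda$. Hence, on $Z$,

$$\mathrm{in}_i-\mathrm{out}_i\ge b_i,\qquad\mathrm{out}_i\le\lambda\sum_af_{a,i}^-\le\Lambda-\frac{b_i}2 .$$

For $i\in Z\cap\Omega$ we have $\lambda\sum_aq_{a,i}\ge G_i-s$ and $\lambda\sum_ap_{a,i}\le G_i-w_i+\gamma$. Therefore $b_i\ge w_i-s-\gamma$.

If the term $a$ sends flow from $j$ to $i$, then $i,j\in S_a$ and $u^a_j\ge u^a_i$, so $w_j\ge w_i-\rho_a$. Consequently, for $k\le r$, we have $L_k\subseteq B(x,r)\cap Z$ and

$$b_i\ge\beta_k:=\beta-k\rho\qquad\text{on }L_k .$$

For $k=0$, the bound on $\mathrm{out}_x$ also gives $\beta\le2\Lambda$.

*Step 2: growth of the layers.* Let $r'$ be the largest $k\le r$ with $\beta_k>0$. Then $r'\ge r/2$. Apply Lemma 2.3 up to $r'$, with $K_k=\Lambda-\beta_k/2$. Since $(1+y)/(1-y)\ge\exp(2y)$ for $0\le y<1$, we get

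$$m_k\ge m_{k-1}\exp(\beta_k/\Lambda)\qquad(1\le k\le r'). \tag{9}$$

Put $\sigma_k=(\beta_0+\dots+\beta_k)/\Lambda$ and $\sigma=\sigma_{r'}$. As $m_0=\beta$ and $m_{r'}\le\beta\nu$, inequality (9) gives

$$\sigma-\sigma_0\le\log\nu,\qquad\text{hence}\qquad\sigma\le2+\log\nu . \tag{10}$$

*Step 3: the second bound.* We claim that

$$\exp(\sigma)\le30\,\nu\,(2+\log\nu)/r . \tag{11}$$

The layers $L_0,\dots,L_{r'}$ are nonempty, so $\nu>r/2$, and $m_k\ge\Lambda\sigma_k$ for $k\le r'$. In particular, (11) holds if $\sigma<1$.

Otherwise, let $k$ be the first index with $\sigma_k\ge1$. Then $\sigma_k\le3$, and so $m_k\ge\Lambda\sigma_k\ge\Lambda\exp(\sigma_k-2)$. By (9),

$$\Lambda\exp(\sigma-2)\le m_{r'}\le\beta\nu .$$

On the other hand, $\rho<2\beta/r$ gives

$$\Lambda\sigma\ge\beta\sum_{l=0}^r(1-2l/r)^+\ge\beta r/4 .$$

Thus $\exp(\sigma)\le4\exp(2)\,\sigma\nu/r$, and (11) follows from (10).

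By (10) and (11), $\sigma-\sigma_0\le\ell(r,\nu)$. We conclude that

$$r\Big(\beta-\frac{\rho(r+1)}2\Big)=\sum_{k=1}^r\beta_k\le\sum_{k=1}^{r'}\beta_k\le\Lambda\,\ell(r,\nu).\qquad\square$$

**Remark 2.5.** Suppose that $\rho_{a_1}+\dots+\rho_{a_k}\le\omega$ whenever $k\le r$ and there are distinct sites $x=i_0,\dots,i_k$ with $i_{l-1},i_l\in S_{a_l}$ for all $l$. Then the theorem also holds with

$$\varepsilon=\gamma+\omega+\Lambda\log\nu/r .$$

Indeed, if $\beta>\omega$, Steps 1 and 2 apply with $\beta_k=\beta-\omega$ for all $k\le r$, and give $r(\beta-\omega)\le\Lambda\log\nu$.

**Remark 2.6.** Take $\Omega=V$, $\rho=\gamma=0$, $\nu=N$ and $r$ large. Then $\varepsilon=0$, and with Lemma 2.1 we recover [5, Prop. 2.7] for finite $J$.

The relaxed problem over $[0,1]^V$ is covered too. If $v$ solves it in $\Omega$, its optimality conditions and (5) show that $\chi_{\{v>t\}}$ solves $(P_s)$ in $\Omega$ for $0\le t<1$. Hence (8) holds with $v$ in place of $\theta$.

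**Remark 2.7.** Infinite values of $J$, which are allowed in [5], must be excluded from a local statement. If $J$ imposes $w_1\ge w_2\ge\dots\ge w_N$, a boundary value at the site $N$ can raise $w_1$ by any amount.

### 2.5 The exact margin

For exact solutions, the best margin is an isoperimetric constant of $J$. For $C\subseteq E\subseteq V$ and $S\subseteq E\setminus C$, let

$$P_{C,E}(S)=F(C\cup S)+F(E\setminus S)-F(C)-F(E)\ge0 .$$

For $x\in\Omega$, define

$$H(x,\Omega)=\max_{C\subseteq E,\ x\in E\setminus C}\ \ \min_{\emptyset\ne S\subseteq(E\setminus C)\cap\Omega}\frac{P_{C,E}(S)}{|S|}.$$

The choice $S=E\setminus C$ shows that $H(x,V)=0$.

**Proposition 2.8.** *The smallest $\varepsilon$ for which (8) holds for all $G$, all $s$, all $w$ solving (6) in $\Omega$ and all $\theta$ solving $(P_s)$ in $\Omega$ is $\lambda H(x,\Omega)$.*

*Proof.* Let $\chi_A$ solve $(P_s)$ and $\chi_E$ solve $(P_{s'})$ in $\Omega$. Put $C=A\cap E$, and let $S\subseteq(E\setminus A)\cap\Omega$. Compare $A$ with $A\cup S$ and $E$ with $E\setminus S$, and add the two inequalities. Since $F(A\cup S)-F(A)\le F(C\cup S)-F(C)$, we get

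$$(s'-s)|S|\le\lambda P_{C,E}(S). \tag{12}$$

So $x\in E\setminus A$ implies $s'-s\le\lambda H$. By Lemma 2.1, we may take for $E$ the set $\{w\ge w_x\}$, or for $A$ the set $\{w>w_x\}$, at the level $w_x$. This gives (8) with $\varepsilon=\lambda H$.

Conversely, let $C,E$ attain the maximum, and put $s'=\lambda H$ and $U=(E\setminus C)\cap\Omega$. Frank's sandwich theorem [10] states that a supermodular function lying below a submodular one, both zero at $\emptyset$, is separated from it by an additive function. It provides $G$ on $U$ such that

$$\lambda\big(F(E)-F(E\setminus S)\big)+s'|S|\le G(S)\le\lambda\big(F(C\cup S)-F(C)\big)\qquad(S\subseteq U).$$

Extend $G$ by a large positive constant on $C$, by a large negative one outside $E$, and by $0$ elsewhere. The large constants force the binary values on $\Omega\setminus U$. The two inequalities then say that $\chi_E$ solves $(P_{s'})$ and $\chi_C$ solves $(P_0)$ in $\Omega$.

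Let $w$ solve (6) in $\Omega$, with the value $s'+1$ on $E\setminus\Omega$ and $s'-1$ on the rest of $V\setminus\Omega$. For $s'-1<t<s'$, the set $A=\{w>t\}$ solves $(P_t)$ in $\Omega$ and agrees with $E$ outside $\Omega$. For this pair and $S=E\setminus A$, the right-hand side of (12) is zero, so $E\subseteq A$. Hence $w_x\ge\lambda H$, although $\chi_C(x)=0$. □

### 2.6 Local densities

Consider a graph with $N$ vertices and edge weights $\alpha_{ij}>0$. An orientation splits each weight as $\alpha_{ij}=g_{ij}+g_{ji}$, with nonnegative parts, and gives $i$ the load $g(i)=\sum_jg_{ij}$. It is *fair* if $g_{ij}>0$ implies $g(i)\le g(j)$. Fair orientations exist, and all have the same loads, called the local densities [8, Thm. 9 and Cor. 11].

These loads solve (6) for $\lambda=1$, $J(w)=\frac12\sum_{i\sim j}\alpha_{ij}|w_i-w_j|$ and $G_i=\frac12\sum_j\alpha_{ij}$. Here Lemma 2.3 gives a relative estimate.

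**Proposition 2.9.** *For $r\ge1$, the local densities of $x$ in the graph and in the subgraph induced by $B(x,r+1)$ differ by a factor of at most $|B(x,r)|^{1/r}$. In particular, for $0<\epsilon\le1$, a radius $O(\epsilon^{-1}\log N)$ gives a $(1+\epsilon)$-approximation.*

*Proof.* Let $g,g'$ be fair orientations of the two graphs, named so that $\beta=g(x)-g'(x)\ge0$. We may assume $\beta>0$. On their common edges put

$$t_{ji}=(g_{ij}-g'_{ij})^+=(g'_{ji}-g_{ji})^+ .$$

If $t_{ji}>0$, fairness gives $g(j)\ge g(i)$ and $g'(j)\le g'(i)$. For $k\le r$ and $i\in L_k$, all edges at $i$ are common. Hence

$$\mathrm{in}_i-\mathrm{out}_i=g(i)-g'(i)\ge\beta,\qquad\mathrm{out}_i\le g'(i)\le g'(x).$$

Lemma 2.3 yields $g'(x)>0$ and $\beta|B(x,r)|\ge m_r\ge\beta\,(g(x)/g'(x))^r$. □

## 3 The pixel grid

We return to (1) and (2), with one term $J_a$ per edge. We can take $\Lambda=4\lambda$ and $\nu=2r^2+2r+1$, so that

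$$\ell_r:=\ell(r,2r^2+2r+1)\le(1+o(1))\log r .$$

Orient the edges, put $(\nabla w)_e=w_j-w_i$ for $e=(i,j)$, and let $\operatorname{div}=-\nabla^*$. We view a field $\xi$ on the edges as a flow, with net gain $(\operatorname{div}\xi)_i$ at $i$. Let $\operatorname{Sign}$ be the subdifferential of $|\cdot|$. Then $w$ is a $(\rho,\gamma)$-solution in $\Omega$ as soon as there is $\xi$ such that

$$|w-G-\lambda\operatorname{div}\xi|\le\gamma\ \text{ on }\Omega,\qquad\xi_e\in\operatorname{Sign}\big((\nabla w)_e+t_e\big),\quad|t_e|\le\rho, \tag{13}$$

for all edges $e$ that meet $\Omega$. On these edges, $\rho_e=|t_e|$.

**Theorem 3.1.** *The following suprema are taken over all rectangles, images and pixels.*

*(i) For solutions $w,w'$ of (2) whose data coincide on $B(x,R)$,*

$$\sup|w_x-w'_x|=(4+o(1))\,\frac{\lambda\log R}R\qquad(R\to\infty).$$

*(ii) For a $(\rho,0)$-solution $w$ in $V$ and the exact solution $w'$ with the same data,*

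$$\sup|w_x-w'_x|=(2+o(1))\sqrt{\lambda\rho\log(\lambda/\rho)}\qquad(\rho/\lambda\to0).$$

*In both situations, this is also the asymptotically smallest margin in (8).*

The lower bounds come from a channel that widens exponentially along a diagonal. We label the pixel $(i,j)\in\mathbb Z^2$ by its *layer* $k=i+j$ and its *column* $y=i-j$. Thus $k\equiv y\pmod 2$, and the neighbours of $(k,y)$ are $(k\pm1,y\pm1)$. Let $x=(0,0)$.

**Lemma 3.2.** *Let $0<\eta\le1/2$ and $\phi=2(1-\eta)$. Suppose that $0<\beta_k\le\beta$ for $0\le k\le r$, and that*

$$\beta\exp\Big(\frac1{2\phi}\sum_{k=0}^r\beta_k\Big)\le\eta . \tag{14}$$

*Then there are finite subsets $D_k$ of the layers $k=0,\dots,r+1$, with $x\in D_0$, and a flow $f$ on the edges inside $\bigcup_kD_k$, such that $|f|\le2$ and $\operatorname{div}f=\beta_k$ on $D_k$ for $k\le r$.*

*Proof.* Let $m_{-1}=0$ and, for $0\le k\le r$,

$$n_k=\Big\lceil\frac{m_{k-1}}{2\phi}\Big\rceil+1,\qquad m_k=m_{k-1}+n_k\beta_k .$$

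Put $n_{r+1}=n_r$. Since $n_k\le(m_{k-1}+4\phi)/(2\phi)$, we have

$$m_k+4\phi\le(m_{k-1}+4\phi)\Big(1+\frac{\beta_k}{2\phi}\Big).$$

With (14), this gives $n_k\beta_k\le2\eta\le\phi$. Hence $m_k\le m_{k-1}+\phi\le(2n_k-1)\phi$.

Let $D_k$ consist of the $n_k$ pixels of layer $k$ with $0\le y\le2n_k-1$. For each $z\ge1$, exactly one edge $e(k,z)$ joins the layers $k,k+1$ and the columns $z-1,z$. As $n_{k+1}\ge n_k$, the edges $e(k,z)$ with $z\le2n_k-1$ lie in $D_k\cup D_{k+1}$. They form a path that visits all of $D_k$.

For $0\le k\le r$, send along $e(k,z)$, towards layer $k$, the amount

$$c(k,z)=\min\{\phi,\ (m_k-(z-1)\phi)^+\}.$$

These amounts vanish for $z>2n_k-1$ and add up to $m_k$. With the conventions $c(\cdot,0)=c(-1,\cdot)=0$, the net gain at $(k,y)\in D_k$ is

$$c(k,y)+c(k,y+1)-c(k-1,y)-c(k-1,y+1)\ge0 .$$

The total gain on $D_k$ is $m_k-m_{k-1}=n_k\beta_k$.

Now share this total equally among the pixels of $D_k$, by moving mass along the path above. This changes the flow on each edge of the path by at most $n_k\beta_k\le2\eta$, and does not change the gains in layer $k+1$. The paths for different $k$ have no common edge, so the resulting flow satisfies $|f|\le\phi+2\eta=2$. □

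*Proof of Theorem 3.1.* By scaling, let $\lambda=1$. The upper bounds follow from Theorem 2.4, with $r=R$ in (i) and $r=\lceil2\sqrt{\log(1/\rho)/\rho}\,\rceil$ in (ii). A lower bound on $w_x-w'_x$ is also one on the margin, since we may take $\theta=\chi_{\{w'>s\}}$ with $s=w'_x$.

We first explain how a flow produces images. Let $D$ be a finite set of pixels in a rectangle $V$, and let $f$ be a flow inside $D$ with $|f|\le2$. Let $u:D\to\mathbb R$ vary by at most $\rho$ along each edge of $D$, and choose $M>\max|u|$. Put

$$w=u,\quad w'=0\quad\text{on }D,\qquad w=w'=-M\quad\text{outside }D .$$

On the edges inside $D$, let $\xi=f/2$ and $\xi'=-f/2$. On the other edges, let $\xi=\xi'=\operatorname{sign}\nabla w=\operatorname{sign}\nabla w'$, where $\operatorname{sign}0=0$. Define

$$G=w-\operatorname{div}\xi,\qquad G'=w'-\operatorname{div}\xi' .$$

By (13), $w'$ is the exact solution for $G'$, and $w$ is a $(\rho,0)$-solution for $G$. Furthermore, $G-G'$ equals $u-\operatorname{div}f$ on $D$ and vanishes elsewhere.

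(i) Fix $\eta$ and $0<c<2\phi$. Take $r=R$ and $\beta_k=\beta=c\log R/R$. The left-hand side of (14) is $R^{c/(2\phi)-1+o(1)}$, so Lemma 3.2 applies for large $R$. Let $D=\bigcup_kD_k$ and $u\equiv\beta$. Then both $w$ and $w'$ are exact. Their data differ only in layer $R+1$, which does not meet $B(x,R)$, and $w_x-w'_x=\beta$. As $\eta$ is arbitrary, $c$ can be taken arbitrarily close to 4.

(ii) Fix $\eta$ and $c>0$ with $c^2<2\phi$. Take

$$r+1=\big\lfloor c\sqrt{\log(1/\rho)/\rho}\big\rfloor,\qquad\beta_k=(r+1-k)\rho,\qquad\beta=\beta_0 .$$

The left-hand side of (14) is $\rho^{1/2-c^2/(4\phi)+o(1)}$, so the lemma applies for small $\rho$.

Let $D$ be the union of $\bigcup_kD_k$ and its image under the reflection $(k,y)\mapsto(2r+2-k,y)$. On the reflected edges, use the reflected flow with its direction reversed. Then $\operatorname{div}f=(r+1-k)\rho$ on the part of $D$ in layer $k$, for all $0\le k\le2r+2$.

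Choose $u=\operatorname{div}f$. It varies by $\rho$ along each edge of $D$, and now $G=G'$. Finally,

$$w_x-w'_x=(c+o(1))\sqrt{\rho\log(1/\rho)},$$

and $c$ can be taken arbitrarily close to 2. □

## 4 TV minimization

From now on $\bar w$ is the solution of (2), and $\Pi$ is the projection onto $[-1,1]$, applied on each edge. A field is *admissible* if its values lie in $[-1,1]$. The projected gradient scheme of [5, eq. (14)] is

$$w^n=G+\lambda\operatorname{div}\xi^n,\qquad\xi^{n+1}=\Pi\Big(\xi^n+\frac\tau\lambda\nabla w^n\Big), \tag{15}$$

with $\tau>0$ and $\xi^0$ admissible. Each bound below on $|w^n_x-\bar w_x|$ is also a margin in (8), for all the problems (1) at once.

### 4.1 An a posteriori estimate

**Proposition 4.1.** *Let $r\ge1$, and suppose that $|\xi^{n+1}-\xi^n|\le\delta$ on the edges that meet $B(x,r)$. Then*

$$|w^n_x-\bar w_x|\le\lambda\Big(4\delta+\frac{\delta(r+1)}{2\tau}+\frac{4\ell_r}r\Big). \tag{16}$$

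*For fixed $\tau$ and $\delta\to0$, the supremum of $\|w^n-\bar w\|_\infty$ over all rectangles, images and admissible $\xi^n$ with $\|\xi^{n+1}-\xi^n\|_\infty\le\delta$ is*

$$(2+o(1))\,\lambda\sqrt{\delta\log(1/\delta)/\tau}.$$

*Proof.* Let $h=\xi^{n+1}-\xi^n$. By the definition of $\Pi$,

$$\xi^{n+1}\in\operatorname{Sign}\Big(\nabla w^n-\frac\lambda\tau h\Big),\qquad w^n-G-\lambda\operatorname{div}\xi^{n+1}=-\lambda\operatorname{div}h . \tag{17}$$

So (13) holds in $B(x,r)$ with $\rho=\lambda\delta/\tau$ and $\gamma=4\lambda\delta$, and Theorem 2.4 gives (16). Choosing $r$ as in Theorem 3.1(ii) gives the asymptotic upper bound.

For the lower bound, let $\lambda=1$, and take for $\xi^n$ the field $\xi$ built in the proof of Theorem 3.1(ii), with $\rho=\delta/\tau$. One step of (15) changes it by at most $\tau\rho=\delta$ inside $D$, and leaves it unchanged on the other edges. □

### 4.2 A uniform rate of convergence

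**Proposition 4.2.** *Let $0<\tau<1/4$. There is a constant $C$, depending only on $\tau$, such that for every rectangle, image and admissible $\xi^0$,*

$$\|w^n-\bar w\|_\infty\le C\lambda\Big(\frac{\log n}n\Big)^{1/3}\qquad(n\ge2).$$

*Proof.* We localize the usual analysis of the projected gradient method with exponential weights, as is classical for parabolic equations. Let $\lambda=1$. Since $|w^n-\bar w|\le8$, we may assume that $n$ is large. Below, $c$ and $C$ are positive constants depending only on $\tau$.

Fix a pixel $x$ and put $\kappa=n^{-1/2}$. Give the pixel $i$ the weight $\psi_i=\exp(-\kappa\operatorname{dist}(i,x))$, and give each edge the smaller weight of its endpoints. All norms and scalar products in this proof use these weights. The total weight is at most $Cn$.

The weights of an edge and of an endpoint differ by a factor of at most $\exp(\kappa)$. Hence

$$|\langle h,\nabla u\rangle+\langle\operatorname{div}h,u\rangle|\le C\kappa\|h\|\|u\|,$$

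$$\|\nabla u\|^2\le8\exp(\kappa)\|u\|^2,\qquad\|\operatorname{div}h\|^2\le8\exp(\kappa)\|h\|^2 .$$

For large $n$ we have $4\tau\exp(\kappa)\le1-c$. Let $Th=h+\tau\nabla\operatorname{div}h$. Expanding the square and using Young's inequality, we obtain

$$\|Th\|^2\le(1+C/n)\|h\|^2-c\|\operatorname{div}h\|^2 . \tag{18}$$

Choose $\bar\xi\in\operatorname{Sign}(\nabla\bar w)$ with $\bar w=G+\operatorname{div}\bar\xi$. Put

$$f^k=\xi^k-\bar\xi,\qquad u^k=\operatorname{div}f^k=w^k-\bar w,\qquad h^k=\xi^{k+1}-\xi^k,$$

$$E_k=\tfrac12\|u^k\|^2-\langle f^k,\nabla\bar w\rangle .$$

Both terms of $E_k$ are nonnegative, because $-f^k\nabla\bar w=|\nabla\bar w|-\xi^k\nabla\bar w\ge0$ on each edge. On each edge we also have

$$(\xi^k+\tau\nabla w^k-\xi^{k+1})(\xi^{k+1}-\zeta)\ge0\qquad\text{for }|\zeta|\le1 . \tag{19}$$

First take $\zeta=\bar\xi$ in (19). This gives $(f^{k+1})^2-\tau f^{k+1}\nabla\bar w\le f^{k+1}\,Tf^k$. By (18),

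$$\|f^{k+1}\|^2-2\tau\langle f^{k+1},\nabla\bar w\rangle\le\|Tf^k\|^2\le(1+C/n)\|f^k\|^2-c\|u^k\|^2 .$$

Since $|f^k|\le2$, we have $\|f^k\|^2\le Cn$. Summing over $0\le k\le n$ yields $\sum_{k=1}^nE_k\le Cn$. In particular, $E_{k_0}\le C$ for some $k_0\le n/2$ with $k_0\ge1$.

Next take $\zeta=\xi^k$, which gives $(h^k)^2\le\tau h^k\nabla w^k$. Therefore

$$\begin{aligned}E_{k+1}-E_k&=\langle u^k,\operatorname{div}h^k\rangle+\tfrac12\|\operatorname{div}h^k\|^2-\langle h^k,\nabla\bar w\rangle\\&\le-\langle h^k,\nabla w^k\rangle+4\exp(\kappa)\|h^k\|^2+C\kappa\|h^k\|\|u^k\|\\&\le-c\|h^k\|^2+(C/n)E_k .\end{aligned}$$

Summing from $k_0$ to $n$, we get $\sum_{k=k_0}^n\|h^k\|^2\le C$.

As $\Pi$ is 1-Lipschitz, $|h^{k+1}|\le|Th^k|$ on each edge. By (18), $\|h^n\|^2\le C\|h^k\|^2$ for all $k\le n$. It follows that $\|h^n\|^2\le C/n$.

Finally, let $r=\lceil n^{1/3}(\log n)^{2/3}\rceil$. The weights are at least $c$ on the edges that meet $B(x,r)$, so $\sum(h^n_e)^2\le C/n$ over these edges. By (17) and the Cauchy–Schwarz inequality, Remark 2.5 applies in $B(x,r)$ with $\gamma\le C/\sqrt n$ and $\omega\le C\sqrt{r/n}$. Thus

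$$|w^n_x-\bar w_x|\le C\Big(\sqrt{r/n}+\frac{\log r}r\Big)\le C\Big(\frac{\log n}n\Big)^{1/3}.\qquad\square$$

### 4.3 An accelerated scheme

Smoothing followed by acceleration is a known approach [15], as are accelerated methods for the dual of (2) [4]. Theorem 2.4 gives them a uniform guarantee. Given $n\ge30$, let

$$q=\frac{4\log n}n<\frac12,\qquad\mu=\frac{8q^2}{1-q^2}.$$

Start from $\zeta^0=\xi^0=\operatorname{sign}\nabla G$ and iterate

$$\begin{cases}\xi^{k+1}=\Pi\Big(\zeta^k+\dfrac{\nabla(G/\lambda+\operatorname{div}\zeta^k)-\mu\zeta^k}{8+\mu}\Big),\\[2mm]\zeta^{k+1}=\xi^{k+1}+\dfrac{1-q}{1+q}\,(\xi^{k+1}-\xi^k).\end{cases} \tag{20}$$

The output is $w^n=G+\lambda\operatorname{div}\xi^n$. As for (15) started from zero, $w^n_x$ depends only on the data in $B(x,n+1)$.

**Proposition 4.3.** *There is an absolute constant $C$ such that (20) gives, for every rectangle and image,*

$$\|w^n-\bar w\|_\infty\le C\lambda\,\frac{(\log n)^{3/2}}n .$$

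*Any rule whose output at $x$ depends only on the rectangle and on the data in $B(x,n+1)$ has worst-case error at least $(2-o(1))\lambda\log n/n$.*

*Proof.* Such a rule cannot distinguish the two images of Theorem 3.1(i), with $R=n+1$. This proves the second assertion.

For the first, let $\lambda=1$ and fix $x$. Let $V'$ be the intersection of $V$ with the square of half-side $n+2$ centred at $x$. Running (20) on $V'$ gives the same $w^n_x$, and $V'$ has $O(n^2)$ edges.

On $V'$, scheme (20) is the constant-momentum accelerated method for minimizing

$$\Phi(\xi)=\tfrac12\|G+\operatorname{div}\xi\|^2+\tfrac\mu2\|\xi\|^2$$

over admissible fields. This function is $\mu$-strongly convex, its gradient is $(8+\mu)$-Lipschitz, and $q^2=\mu/(8+\mu)$. If $\xi^*$ is the minimizer, [3, Thm. 10.42] states that

$$\Phi(\xi^n)-\Phi(\xi^*)\le(1-q)^n\Big(\Phi(\xi^0)-\Phi(\xi^*)+\tfrac\mu2\|\xi^0-\xi^*\|^2\Big).$$

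Since $(\nabla G,\xi^0-\xi^*)\ge0$, we have $\Phi(\xi^0)-\Phi(\xi^*)\le(4+\mu/2)\|\xi^0\|^2$. So the right-hand side is at most $Cn^2\cdot n^{-4}$. By optimality of $\xi^*$, the left-hand side is at least $\frac12\|\operatorname{div}(\xi^n-\xi^*)\|^2$. Hence $w^*=G+\operatorname{div}\xi^*$ satisfies $|w^n_x-w^*_x|\le C/n$.

The optimality condition reads $\xi^*\in\operatorname{Sign}(\nabla w^*-\mu\xi^*)$. By (13), any extension of $w^*$ to $V$ is a $(\mu,0)$-solution in $B(x,n)$. Theorem 2.4 with $r=\lceil n/\sqrt{\log n}\,\rceil$ gives

$$|w^*_x-\bar w_x|\le C\Big(\mu r+\frac{\log r}r\Big)\le C\,\frac{(\log n)^{3/2}}n .\qquad\square$$

## 5 Conclusion

For finite-valued regularizers with a co-area formula, an approximate ROF solution in a window determines the solutions of the binary problems at an interior site, for all levels outside an explicit interval. On the pixel grid, the length of this interval is independent of the image. It is asymptotically optimal both as a function of the radius and as a function of the residual. This provides the sharp $L^\infty$ estimate requested in [5], where sharpness is meant in the worst case over images and admissible dual fields.

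We do not know whether the exponent $1/3$ in Proposition 4.2 is optimal, and a factor $\sqrt{\log n}$ separates the two bounds of Proposition 4.3. The isotropic discrete total variation does not satisfy (3), and our results do not apply to it.

## References

[1] F. Bach. Learning with submodular functions: a convex optimization perspective. *Found. Trends Mach. Learn.*, 6(2–3):145–373, 2013.

[2] S. Bartels and A. Kaltenbach. Explicit a posteriori error representation for variational problems and application to TV-minimization. arXiv:2307.04022, 2023.

[3] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[4] A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.*, 18(11):2419–2434, 2009.

[5] A. Chambolle. Total variation minimization and a class of binary MRF models. R.I. 578, CMAP, Ecole Polytechnique, 2005.

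[6] A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *Int. J. Comput. Vis.*, 84(3):288–307, 2009.

[7] S. Chatterjee and D. Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287, 2026.

[8] A. B. Christiansen, I. van der Hoog, and E. Rotenberg. Local density and its distributed approximation. arXiv:2411.12694, 2024.

[9] J. Darbon and M. Sigelle. Exact optimization of discrete constrained total variation minimization problems. In *IWCIA*, LNCS 3322, pages 548–557, 2004.

[10] A. Frank. An algorithm for submodular functions on graphs. *Ann. Discrete Math.*, 16:97–120, 1982.

[11] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 5(2):186–196, 1980.

[12] M. Ghaffari and H.-H. Su. Distributed degree splitting, edge coloring, and orientations. In *SODA*, 2017.

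[13] D. S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM*, 48(4):686–701, 2001.

[14] C. Louchet and L. Moisan. Total variation as a local filter. *SIAM J. Imaging Sci.*, 4(2):651–694, 2011.

[15] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103(1):127–152, 2005.

[16] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[17] H.-H. Su and H. T. Vu. Distributed dense subgraph detection and low outdegree orientation. In *DISC*, 2020.

[18] M. Thorup. Fully-dynamic min-cut. *Combinatorica*, 27(1):91–127, 2007.

[19] T. Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.
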